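# Training PAC-Bayes Priors under Unbounded Loss at a Dimension-Free Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes training fits a posterior and the variances of a prior to the same data. The main theorem of Zhang, Ghosh, Liu and Wang (2024) charges for this a correction of order $k\log(dm/k)$ nats, for $k$ variances, $d$ weights and $m$ samples. We show that for any fixed family of priors the best constant correction is the logarithm of its Shtarkov sum, which for Gaussian priors grows with $d$. We then get below this barrier by using the randomness of the initialization. For suitably rescaled Gaussian priors, moving the log-variances by a data-dependent vector $u$ costs at most
$$\|u\|_2\sqrt{\mathrm{KL}}+\tfrac14\|u\|_2^2+O(\log(2+\mathrm{KL})).$$
This holds for every integrable loss and involves none of $d$, $k$ and $m$. Unrestricted variances cost $k\log(1+\mathrm{KL}/k)+O(k+\log(2+\mathrm{KL}))$. We prove matching lower bounds for both bounded and unrestricted moves. We also show that the prior-averaged moment condition of the earlier theorem is insufficient and has to be replaced.

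## 1 Introduction

A PAC-Bayes bound controls the population loss of a randomized predictor through its training loss and its Kullback–Leibler (KL) divergence from a prior. For neural networks the usual prior is a Gaussian centered at the random initialization (Dziugaite and Roy, 2017). The bound is sensitive to the variance of this Gaussian, so one would like to learn the variance from the training data.

Zhang et al. (2024) do this for unbounded losses, with one variance per layer. Their main theorem covers the prior parameters by a net and adds a correction to the bound. For Gaussian families it needs bounded parameters. The correction diverges with the number $d$ of weights, and it is small only when the number $k$ of variances is much smaller than the sample size $m$.

We improve this theorem in three ways.

1. For an arbitrary fixed family of priors, we identify the optimal constant correction, without continuity or boundedness assumptions (Theorem 4.5).
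2. For randomly initialized Gaussian priors, we obtain corrections free of $d$ and $m$. Two of them are also free of $k$ (Theorem 4.8, the main result).
3. We prove lower bounds that match these corrections (Theorem 4.12).

The second result is stated in probability over both the sample and the initialization. For general losses it uses a rescaling of the usual prior, and for homogeneous networks it applies to the usual prior itself. The gain is in the correction term. The KL term stays, and we report no experiments.

## 2 Preliminaries

Let $\mathcal S=(z_1,\dots,z_m)$ be an i.i.d. sample from $\mathcal D$. The loss $\ell(h;z)$ is jointly measurable, and integrable in $z$ for each model $h\in\mathcal H$. Its empirical and population means are $\ell(h;\mathcal S)$ and $\ell(h;\mathcal D)$. For a temperature $\gamma>0$, put
$$K(h,\gamma)=\gamma^{-2}\log\mathbb E_z\exp\big(\gamma(\ell(h;\mathcal D)-\ell(h;z))\big)\in[0,\infty].$$
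For a non-negative loss, $K(h,\gamma)\le\min\{\ell(h;\mathcal D)/\gamma,\ \frac12\mathbb E_z\ell(h;z)^2\}$.

We fix $\delta\in(0,1)$ and consider posteriors $\mathcal Q$ with $\mathbb E_{\mathcal Q}|\ell(h;\mathcal S)|<\infty$. Our bounds have the form
$$\mathbb E_{\mathcal Q}\ell(h;\mathcal D)\le\mathbb E_{\mathcal Q}\ell(h;\mathcal S)+\frac{C}{\gamma m}+\gamma\,\mathbb E_{\mathcal Q}K(h,\gamma).\tag{1}$$

**Theorem 2.1** (T. Zhang, 2006). *For a **preset** prior $\mathcal P$ and a preset $\gamma$, with probability at least $1-\delta$, inequality (1) holds for all $\mathcal Q$ with $C=\mathrm{KL}(\mathcal Q\|\mathcal P)+\log(1/\delta)$.*

For a family $\{\mathcal P_\lambda:\lambda\in\Lambda\}$ we abbreviate $\mathrm{KL}=\mathrm{KL}(\mathcal Q\|\mathcal P_\lambda)$ and $\mathcal P_\lambda f=\int f\,d\mathcal P_\lambda$. When $C=\mathrm{KL}+\log(1/\delta)+\Pi$, we call $\Pi$ the *correction*.

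## 3 Related Work

Langford and Caruana (2001) and Dziugaite and Roy (2017) choose a prior variance from a grid and pay a union bound. Zhou et al. (2019) use the floating-point numbers as the grid. Such bounds certify only priors on the grid, and they charge for every trained parameter. Zhang et al. (2024) pass from a grid to a continuum by a Lipschitz argument, which brings in the dimension. Data splitting (Dziugaite et al., 2021) and differential privacy (Dziugaite and Roy, 2018) allow richer priors, but restrict how they are learned.

Analyses with randomly centered priors condition on the initialization, as Rivasplata et al. (2019) make explicit. We know of no earlier bound that uses this randomness to lower the cost of selecting the prior.

Posterior-averaged exponential moments appear in T. Zhang (2006) and Casado et al. (2024). The latter work and Rodríguez-Gálvez et al. (2024) study the optimization of $\gamma$. We handle $\gamma$ by combining the tail lemma of Casado et al. with a standard calibration (Vovk and Wang, 2021), and claim no novelty for that step.

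The upper bound in Theorem 4.5 applies the normalized maximum likelihood construction of Shtarkov (1987) to the priors. Grünwald and Mehta (2019) connect this construction, applied on the sample space, with PAC-Bayes. Li and Chen (2026) give a sharp selection cost for unstructured finite families.

Our analytic inputs are the maximal theorem of Stein (1970), in the form proved by Rota (1962), and the sector theorem of Liskevich and Perel'muter (1995). Iterating one-parameter maximal inequalities goes back to Jessen, Marcinkiewicz and Zygmund (1935). Our lower bound for unrestricted variances is modeled on the classical point-mass example for their maximal function.

## 4 Proposed method

### 4.1 Motivation

Zhang et al. (2024) use, in place of $\mathbb E_{\mathcal Q}K(h,\gamma)$, a number $K(\lambda)$ satisfying
$$\mathbb E_{h\sim\mathcal P_\lambda}e^{\gamma^2K(h,\gamma)}\le e^{\gamma^2K(\lambda)}\qquad\text{for all }\gamma\in[\gamma_1,\gamma_2].\tag{2}$$
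Their proof passes from one sample to $m$ samples by moving an $m$-th power outside the prior expectation. Jensen's inequality goes the other way, and the conclusion can fail.

**Proposition 4.1** (Prior averaging is insufficient). *Fix $0<\gamma_1<\gamma_2<\infty$. For every $m\ge2$ there is a problem with two models, one prior and a non-negative loss satisfying (2) in which every posterior has population loss $1$. With probability at least $1-1/m$, the minimized bounds of Zhang et al. (2024), for both preset and trainable priors, are $O(\log m/m)$.*

The proof is in Appendix A.1. This is why we work with (1). The two formulations agree when one constant bounds $K(h,\gamma)$ for all models. If a moment under the prior is preferred, the change-of-measure inequality gives
$$m\gamma^2\,\mathbb E_{\mathcal Q}K(h,\gamma)\le\mathrm{KL}+\log\mathbb E_{\mathcal P_\lambda}e^{m\gamma^2K(h,\gamma)}.$$

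A second difficulty survives this repair. In dimension $d$, isotropic Gaussians are almost mutually singular once their log-variances differ by much more than $d^{-1/2}$. A fixed family therefore contains many essentially unrelated priors. Our approach is to choose priors that all have the same average over the initialization.

### 4.2 A PAC-Bayes bound for randomized prior families

#### 4.2.1 The condition on the priors

Let the family $\{\mathcal P_\lambda\}$ depend on a random seed $\omega$ independent of $\mathcal S$. The loss does not depend on $\omega$.

**Definition 4.2** (Selection cost). A deterministic function $c:\Lambda\to[0,\infty)$ is a *cost at exponent* $p\ge1$ if there is a probability measure $\pi$ on $\mathcal H$ such that, for every measurable $f\ge0$,
$$\mathbb E_\omega\sup_{\lambda\in\Lambda}e^{-c(\lambda)}(\mathcal P_\lambda f)^p\le\int f^p\,d\pi .$$

We assume such suprema are jointly measurable. For the Gaussian families below, Fatou's lemma reduces them to suprema over rational $\lambda$. For fixed families, the majorant in Appendix A.3 can be used in their place.

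**Lemma 4.3** (Costs add). *If finitely many families have independent seeds and costs $c_i$ at exponent $p$, then their product family has cost $\sum_ic_i(\lambda_i)$ at exponent $p$.*

#### 4.2.2 The bound

Write $\tau(B)=\log(2B+7)+2\log\log(2B+7)$.

**Theorem 4.4** (Unbounded losses and **trainable** priors). *Let $n$ range over a countable subset of $[1,\infty]$, with weights $w_n>0$ of sum at most one. Let $c_n$ be a cost at exponent $1+1/n$, and set*
$$B=\inf_n\Big\{\Big(1+\frac1n\Big)\mathrm{KL}+c_n(\lambda)+\log\frac1{w_n\delta}\Big\}.$$
*Each of the following has probability at least $1-\delta$ over $(\mathcal S,\omega)$.*

1. *For a preset $\gamma$, inequality (1) holds for all $\mathcal Q$ and $\lambda$ with $C=B$.*
2. *Inequality (1) holds for all $\mathcal Q$, $\lambda$ and $\gamma>0$ with $C=B+\tau(B)$.*

Lemma 4.3 and Theorem 4.4 are proved in Appendix A.2.

### 4.3 Training with the new bound

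Given a computable upper bound $\bar K\ge K$, one can train by solving
$$\min_{\mathcal Q,\lambda,\gamma}\ \mathbb E_{\mathcal Q}\ell(h;\mathcal S)+\frac{B+\tau(B)}{\gamma m}+\gamma\,\mathbb E_{\mathcal Q}\bar K(h,\gamma).$$
Theorem 4.4 is uniform in all three variables, so the objective is a certificate at every iterate. No interval for $\gamma$ has to be chosen. It remains to find small costs.

### 4.4 Theoretical Analysis

#### 4.4.1 Arbitrary fixed families

The *Shtarkov sum* of a non-random family is
$$\mathrm{Sh}=\sup\sum_j\mathcal P_{\lambda_j}(A_j),$$
where the supremum runs over finite measurable partitions $(A_j)$ of $\mathcal H$ and parameters $\lambda_j$. For densities $p_\lambda$ continuous in $\lambda\in\Lambda\subseteq\mathbb R^k$, it equals $\int\sup_\lambda p_\lambda$.

**Theorem 4.5** (The optimal constant correction).

1. *If $\mathrm{Sh}<\infty$, then $\log\mathrm{Sh}$ is a cost at every exponent $p\ge1$. Hence $\Pi=\log\mathrm{Sh}$ is a valid correction for preset $\gamma$.*
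2. *Fix $m,\gamma,\delta$. A constant correction that is valid for all data distributions and all bounded non-negative losses satisfies $\Pi\ge\log\mathrm{Sh}+\log(1-\delta)$.*
3. *For the priors $\bigotimes_{i\le k}\mathcal N(\mu_{0,i},\lambda_iI_{d_i})$ with fixed $\mu_0$ and $\lambda_i\in[\lambda_-,\lambda_+]$,*
$$\log\mathrm{Sh}=\sum_{i=1}^k\log\Big(1+\kappa_i\sqrt{\frac{d_i}{4\pi}}\,\log\frac{\lambda_+}{\lambda_-}\Big),\qquad e^{-1/6}\le\kappa_i\le1 .$$

The proof is in Appendix A.3. This theorem removes $m$ and the posterior parameters from the correction. It also shows that a better covering argument cannot remove $d$.

#### 4.4.2 Randomly initialized Gaussian families

Split the weights into blocks $\theta_i\in\mathbb R^{d_i}$, $i\le k$. A block may be a layer, a neuron or a single weight. Initialize the blocks independently as $\mu_{0,i}\sim\mathcal N(0,s_iI)$ with preset $s_i>0$, as in Gaussian Kaiming initialization.

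**Definition 4.6** (Normalized prior). For $\lambda\in(0,\infty)^k$, let $\mathcal P_\lambda$ be the law, given $\mu_0$, of
$$\theta_i=\frac{\mu_{0,i}+\sqrt{\lambda_i}\,g_i}{\sqrt{1+\lambda_i/s_i}},\qquad g_i\sim\mathcal N(0,I)\text{ independent}.$$

This is the usual layerwise prior, followed by a rescaling that restores the variance of the initialization. If the posterior is rescaled in the same way, the KL term keeps its usual closed form.

In units of $\sqrt{s_i}$, block $i$ of this prior is the kernel of the Ornstein–Uhlenbeck semigroup
$$T_tf(x)=\mathbb E_g\, f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,g\big)$$
at time $t=\frac12\log(1+\lambda_i/s_i)$. A cost is thus a weighted maximal inequality for $T_t$.

**Lemma 4.7** (Maximal inequalities with constant one). *Let $x$ be standard Gaussian in any dimension, $t_0>0$, $1\le n<\infty$ and $p=1+1/n$. For every measurable $f\ge0$,*
$$\mathbb E\sup_{v\in\mathbb R}e^{-c(v)}\big(T_{t_0e^v}f(x)\big)^p\le\mathbb Ef(x)^p$$
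*holds with each of the choices*
$$\text{(a) }c(v)=\frac{nv^2}4,\qquad\text{(b) }c(v)=\frac32\log\big(1+36n(e^{|v|}-1)^2\big),\qquad\text{(c) }c(v)=p\log(n+1).$$

The proof is in Appendix A.4. Choice (c) is Stein's inequality. We have not found (a) or (b) in the literature. They satisfy $c(0)=0$ and lose no constant factor, so they can be applied to any number of blocks.

**Theorem 4.8** (Dimension-free bound for trainable Gaussian priors). *Fix reference variances $\lambda^0$ in advance, and write $u_i=\log(\lambda_i/\lambda_i^0)$. For the normalized priors, both conclusions of Theorem 4.4 hold with $B=\mathrm{KL}+\log(1/\delta)+\Pi$, where $\Pi$ is any one preselected expression among*
$$\begin{aligned}
\Pi_a&=\|u\|_2\sqrt{\mathrm{KL}}+\tfrac14\|u\|_2^2+1+2\log(\mathrm{KL}+2),\\
\Pi_b&=\min_{n\in\{1,2,\dots\}}\Big\{\frac{\mathrm{KL}}n+\frac32\sum_{i}\log\big(1+36n(e^{|u_i|}-1)^2\big)+\log\big(n(n+1)\big)\Big\},\\
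\Pi_c&=k\log\Big(1+\frac{\mathrm{KL}}k\Big)+3k+2\log\Big(2+\log_2\Big(1+\frac{\mathrm{KL}}k\Big)\Big).
\end{aligned}$$

The proof is in Appendix A.5. Using the smallest of the three after seeing the data adds $\log3$.

**Remark 4.9** (More variances than samples). Apart from its last two terms, $\Pi_a$ replaces $\sqrt{\mathrm{KL}}$ by $\sqrt{\mathrm{KL}}+\frac12\|u\|_2$. The requirement $k\ll m$ becomes $\|u\|_2^2\ll m$. If only $j\ge1$ variances move, each by a bounded factor, then $\Pi_b=O(j\log(2+\mathrm{KL}/j))$. There is no $\log\binom kj$ term, although the data decide which variances move.

**Remark 4.10** (The randomness is needed). Fix $\mu_0$ and $N$ distinct variances for a single block. For large $d$, the norm of the component orthogonal to $\mu_0$ gives $N$ disjoint sets, each of mass at least $1/2$ under its own prior. The construction in Appendix A.3 then violates any correction below $\log(N(1-\delta)/2)$, using posteriors with $\mathrm{KL}\le\log2$. So Theorem 4.8 cannot hold conditionally on every initialization.

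For homogeneous networks the normalization can be dropped.

**Corollary 4.11** (The usual layerwise prior). *Let $\ell$ be the cross-entropy of logits $f_\theta$ on a finite label set $\mathcal Y$. Suppose there are $a_i\ge0$ such that*
$$f_{(b_1\theta_1,\dots,b_k\theta_k)}=\Big(\prod_ib_i^{a_i}\Big)f_\theta\qquad\text{for all }b_i>0 .$$
*Put $\beta=\prod_i(1+\lambda_i/s_i)^{a_i/2}$. Then the all-$\gamma$ conclusion of Theorem 4.8 holds for the priors $\bigotimes_i\mathcal N(\mu_{0,i},\lambda_iI)$, after adding $2\log(2+2m\log\beta)$ to $B$ and $\log|\mathcal Y|/m$ to the right side of (1).*

Bias-free ReLU networks have $a_i=1$, and exactly scale-invariant layers have $a_i=0$. The proof is in Appendix A.6.

#### 4.4.3 Optimality

Take the normalized priors with $s_i=\lambda_i^0=1$. Say that $\Pi$ is *attained at level $D$* if there is a learning problem with the following two properties.

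- For every $\theta$, the loss $\ell(\theta;z)$ is standard Gaussian, so $K\equiv\frac12$.
- With probability at least $1/250$ over $(\mathcal S,\mu_0)$, some $\mathcal Q,\lambda,\gamma$ with $\mathrm{KL}\le D$ satisfy
$$\mathbb E_{\mathcal Q}\ell(\theta;\mathcal D)\ge\mathbb E_{\mathcal Q}\ell(\theta;\mathcal S)+\frac{\mathrm{KL}+\Pi}{\gamma m}+\frac\gamma2 .\tag{3}$$

**Theorem 4.12** (Matching lower bounds). *Let $m,k\ge1$ and $D\ge3$ be integers, and let $d_i\ge D/k$ for all $i$.*

1. *Restrict the variances to $\|u\|_\infty\le r$, where $0<r\le1$, and put*
$$\Psi=kr^2+k\log\big(1+r\sqrt{D/k}\big).$$
*Then $\min(\Pi_a,\Pi_b)\le14\Psi+1+2\log(D+2)$ whenever $\mathrm{KL}\le D$. Conversely, $\Psi/800-\log(10\sqrt{1+2D})$ is attained at level $D$.*
2. *With unrestricted variances, $k\log\frac D{80k}-\log(5\sqrt{1+2D})$ is attained at level $D$.*

The proof is in Appendix A.7. Consider bounds uniform in $\mathcal Q,\lambda,\gamma$, at a fixed $\delta<1/250$. In the first case the optimal correction is of order $\Psi$, up to an additive $O(\log D)$. In the second it is $k\log(1+D/k)$, with leading constant one, up to an additive $O(k+\log D)$.

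## 5 Conclusion and Discussion

For a fixed family, the cost of training the prior is its log-Shtarkov sum, which grows with the width of the network. Averaging over the initialization gives a cost that depends only on the KL term and on how far the variances move.

Three limitations remain. The moment $\mathbb E_{\mathcal Q}K$ must still be bounded using information about the loss. Choosing the best of several initializations requires a union bound over them. Our lower bounds allow arbitrary posteriors and losses, so smaller corrections may exist for Gaussian posteriors or particular architectures.

## Appendix A: Proofs

Throughout, write
$$\sigma_\gamma(h)=\gamma m\big(\ell(h;\mathcal D)-\ell(h;\mathcal S)\big)-m\gamma^2K(h,\gamma)=-\gamma m\,\ell(h;\mathcal S)-m\log\mathbb E_ze^{-\gamma\ell(h;z)} .$$
When its right side is finite, (1) says that $\mathbb E_{\mathcal Q}\sigma_\gamma\le C$. Independence of the samples gives $\mathbb E_{\mathcal S}e^{\sigma_\gamma(h)}\le1$ for each $h$.

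### A.1 Proof of Proposition 4.1

Let $h_0$ have constant loss $1$. Let $h_1$ have loss $m^2$ with probability $m^{-2}$, and loss $0$ otherwise. Give $h_1$ prior mass $1/m$, and allow all posteriors. Both models have population loss $1$.

The left side of (2) is at most $1+e^{\gamma_2}/m$. So $K(\lambda)=e^{\gamma_2}/(\gamma_1^2m)$ is admissible, and the minimal choice is no larger. Every posterior has $\mathrm{KL}\le\log m$.

With probability at least $1-1/m$, we have $\ell(h_1;\mathcal S)=0$. On this event the objective
$$\mathbb E_{\mathcal Q}\ell(h;\mathcal S)+\frac{\mathrm{KL}+\log(1/\delta)}{\gamma m}+\gamma K(\lambda)$$
is $O(\log m/m)$ at the point mass on $h_1$, hence also at its minimizer.

Since there is only one prior, both continuity moduli in the trainable-prior theorem vanish. For a fixed net radius, the rest of its correction is $O\big((\mathrm{KL}+1)/m+K(\lambda)\big)=O(\log m/m)$. ∎

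### A.2 Proofs of Lemma 4.3 and Theorem 4.4

**Lemma 4.3.** It suffices to treat two factors. Put
$$F(h_1)=\sup_{\lambda_2}e^{-c_2(\lambda_2)/p}\,\mathcal P_{\lambda_2}f(h_1,\cdot),$$
which depends only on the second seed. Then
$$e^{-c_1(\lambda_1)-c_2(\lambda_2)}\big((\mathcal P_{\lambda_1}\otimes\mathcal P_{\lambda_2})f\big)^p\le e^{-c_1(\lambda_1)}(\mathcal P_{\lambda_1}F)^p .$$
Taking the supremum and averaging over the first seed gives at most $\int F^p\,d\pi_1$. Averaging over the second gives at most $\iint f^p\,d\pi_2\,d\pi_1$, by Tonelli's theorem. ∎

**Theorem 4.4.** Let $X(h,\mathcal S)$ satisfy $\mathbb E_{\mathcal S}e^{X}\le1$ for each $h$. Apply Definition 4.2 with $p=1+1/n$ and $f=e^{X/p}$, and average over $\mathcal S$:
$$\mathbb E_{\mathcal S,\omega}\sup_\lambda e^{-c_n(\lambda)}\big(\mathcal P_\lambda e^{X/p}\big)^p\le1 .$$
By Markov's inequality and a union bound, with probability at least $1-\delta$,
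$$p\log\mathcal P_\lambda e^{X/p}\le c_n(\lambda)+\log\frac1{w_n\delta}\qquad\text{for all }n,\lambda.$$
The change-of-measure inequality $\mathbb E_{\mathcal Q}X/p\le\mathrm{KL}+\log\mathcal P_\lambda e^{X/p}$ now gives
$$\mathbb E_{\mathcal Q}X\le B\qquad\text{for all }\mathcal Q,\lambda.\tag{4}$$
Taking $X=\sigma_\gamma$ proves part 1.

For part 2, let $\xi(h)=\max\{0,\sup_{\gamma>0}\sigma_\gamma(h)\}$. For $x\ge0$, each event $\{\sigma_\gamma(h)>x\}$ has probability at most $e^{-x}$. These events are nested, because each says that $\ell(h;\mathcal S)$ lies below a threshold. Therefore $\Pr(\xi(h)>x)\le e^{-x}$.

Define $\varphi(x)=x-\log(x+3)-2\log\log(x+3)$ on $[0,\infty)$. It is convex with $\varphi'(0)>0$, so it is increasing. Hence
$$\mathbb E_{\mathcal S}e^{\varphi(\xi)}\le\int_0^\infty\frac{dx}{(x+3)\log^2(x+3)}=\frac1{\log3}<1 .$$
For $y\ge3$ we have $2\log y+4\log\log y\le3.5\log y\le y+1$. This gives $x+3\le2\varphi(x)+7$.

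Apply (4) to $X=\varphi(\xi)$ and suppose $B<\infty$. Then $x=\mathbb E_{\mathcal Q}\xi$ satisfies $x+3\le2B+7$, and $\varphi(x)\le B$ by Jensen's inequality. Thus $\mathbb E_{\mathcal Q}\sigma_\gamma\le x\le B+\tau(B)$ for every $\gamma$. ∎

### A.3 Proof of Theorem 4.5

**Part 1.** Let $\bar{\mathcal P}(A)$ be the supremum of $\sum_j\mathcal P_{\lambda_j}(A_j)$ over finite partitions of $A$. This is the least measure above every $\mathcal P_\lambda$, and its mass is $\mathrm{Sh}$. With $\pi=\bar{\mathcal P}/\mathrm{Sh}$,
$$(\mathcal P_\lambda f)^p\le\mathcal P_\lambda f^p\le\mathrm{Sh}\int f^p\,d\pi .$$
Now use Theorem 4.4 with the single value $n=\infty$.

**Part 2.** A constant loss with $\mathcal Q=\mathcal P_\lambda$ shows that $e^\Pi/\delta\ge1$. Fix $T>e^\Pi/\delta$, a finite partition $(A_j)$ and parameters $\lambda_j$. Put $\rho_j=\mathcal P_{\lambda_j}(A_j)$, and ignore cells with $\rho_j=0$.

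Let a data point consist of independent bits $z^{(j)}$, with $\Pr(z^{(j)}=0)=a_j=(\rho_j/T)^{1/m}$. Set $\ell(h;z)=Mz^{(j)}$ on $A_j$. The events that bit $j$ vanishes in the whole sample are independent, with probabilities $\rho_j/T$.

On the $j$-th event, the posterior $\mathcal Q=\mathcal P_{\lambda_j}(\cdot\mid A_j)$ has $\mathrm{KL}=\log(1/\rho_j)$, and
$$\mathbb E_{\mathcal Q}\sigma_\gamma=-m\log\big(a_j+(1-a_j)e^{-\gamma M}\big)\longrightarrow\mathrm{KL}+\log T\qquad(M\to\infty).$$
For large finite $M$, each of these events therefore violates the bound. Consequently $\delta\ge1-\exp(-\sum_j\rho_j/T)$, which gives $\sum_j\rho_j\le T\delta/(1-\delta)$. Let $T$ decrease to $e^\Pi/\delta$ and take the supremum.

**Part 3.** Shtarkov sums multiply over blocks, so consider one block and put $a=d_i/2$. The sufficient statistic $y=\|\theta_i-\mu_{0,i}\|_2^2/d_i$ has density $a^ay^{a-1}\lambda^{-a}e^{-ay/\lambda}/\Gamma(a)$.

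For $y\in[\lambda_-,\lambda_+]$, the maximum over $\lambda$ is $a^ae^{-a}/(\Gamma(a)y)$. Outside this interval the nearer endpoint is the maximizer. The two outer regions contribute exactly $1$ together, since the law of $y/\lambda$ does not depend on $\lambda$. Thus
$$\mathrm{Sh}=1+\frac{a^ae^{-a}}{\Gamma(a)}\log\frac{\lambda_+}{\lambda_-}.$$
By Stirling's formula, $a^ae^{-a}/\Gamma(a)=e^{-\epsilon}\sqrt{a/(2\pi)}$ with $0\le\epsilon\le1/(12a)\le1/6$. ∎

### A.4 Proof of Lemma 4.7

We use the following published result.

**Sector theorem** (Liskevich and Perel'muter, 1995). *A symmetric Markov semigroup, extended holomorphically to complex times $t$, is a contraction on complex $L^p$ whenever $1<p<\infty$ and $|\arg t|<\arccos|1-2/p|$.*

We also need two estimates on the disc, of which the first is classical.

**Lemma A.1.** *Let $1\le p\le2$, and let $F$ be holomorphic near the closed unit disc. Let $A$ be the mean of $|F|^p$ on the unit circle, $\Delta=A-|F(0)|^p\ge0$, and $r=|w|<1$. Then*
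$$(1-r^2)|F(w)|^p\le A.\tag{5}$$
*If moreover $r\le\frac12$, $\alpha>0$ and $\alpha\ge2r$, then*
$$|F(w)|^p\le\Big(1+\frac{4r^2}{3\alpha}\Big)\big(|F(0)|^p+\alpha\Delta\big).\tag{6}$$

*Proof.* Assume $F\not\equiv0$. By Riesz factorization (Duren, 1970, Chapter 2), $F=bG^{2/p}$, where $b$ is a Blaschke product and $G$ is zero-free with $\|G\|_{H^2}^2=A$. Put $\beta=|b(0)|$ and $g=|G(0)|$. Cauchy–Schwarz on the Taylor series gives
$$|G(w)|\le g+\frac r{\sqrt{1-r^2}}\sqrt{A-g^2}.$$
A second application gives, for every $\alpha>0$,
$$|G(w)|^2\le\Big(1+\frac{r^2}{\alpha(1-r^2)}\Big)\big(g^2+\alpha(A-g^2)\big).$$
Taking $\alpha=1$ and using $|b|\le1$ proves (5).

For $r\le\frac12$, the Schwarz–Pick lemma gives $|b(w)|\le\frac{\beta+r}{1+\beta r}\le(1-2r)\beta+2r$. By convexity, $|b(w)|^p\le\beta^p+2r(1-\beta^p)$. If $\alpha\ge2r$, it follows that
$$|b(w)|^p\big(g^2+\alpha(A-g^2)\big)\le\beta^pg^2+\alpha(1-\beta^p)g^2+\alpha(A-g^2)=|F(0)|^p+\alpha\Delta .$$
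Since $1-r^2\ge3/4$, this proves (6). ∎

**Setup.** It suffices to treat $\min(f,N)+1/N$ and let $N\to\infty$. So assume $f$ lies between two positive constants. By Mehler's formula, $t\mapsto T_tf(x)$ is holomorphic on $\operatorname{Re}t>0$ for every $x$. For $p=1+1/n$,
$$\arccos|1-2/p|=2\arctan(n^{-1/2})\ge\frac\pi{2\sqrt n}.$$
Hence $H(\zeta)=T_{t_0e^\zeta}f(x)$ is holomorphic on the strip $|\operatorname{Im}\zeta|<\pi/(2\sqrt n)$, and on that strip
$$\mathbb E|H(\zeta)|^p\le\mathbb Ef^p.\tag{7}$$

**Choice (a).** The map $w=\tanh(\sqrt n\,\zeta/2)$ sends the strip conformally onto the disc. Write $H(\zeta)=F(w)$ and apply (5) to $F(\varrho\,\cdot)$ with $\varrho<1$. Letting $\varrho\uparrow1$, Fatou's lemma and (7) give
$$\mathbb E\sup_{v\in\mathbb R}\frac{H(v)^p}{\cosh^2(\sqrt n\,v/2)}\le\mathbb Ef^p .$$
The claim follows from $\cosh^2y\le e^{y^2}$.

**Choice (b).** Let $\phi(t)=\mathbb Ef^p-\mathbb E(T_tf)^p\ge0$. Gaussian integration by parts gives
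$$\phi'(t)=p(p-1)\,\mathbb E\big[(T_tf)^{p-2}\|\nabla T_tf\|_2^2\big].$$
The function $(a,y)\mapsto a^{p-2}\|y\|_2^2$ is jointly convex for $a>0$ and $1\le p\le2$. Also $\nabla T_s=e^{-s}T_s\nabla$. Jensen's inequality therefore shows that $\phi'$ is non-increasing. So $\phi$ is non-negative, non-decreasing and concave, and
$$\phi(t_0e^v)\le e^{|v|}\phi(t_0).\tag{8}$$

Put $\epsilon=3/(2\sqrt n)$ and $V(y)=|H(\epsilon y)|^p$. Since $3/2<\pi/2$, Lemma A.1 applies to $H(\epsilon\,\cdot)$ on every unit disc with real center. For $j\in\mathbb Z$, let $\Delta_j$ be its quantity $\Delta$ on the disc centered at $j/4$. By (7) and (8),
$$\mathbb E\Delta_j\le e^{\epsilon|j|/4}\phi(t_0).$$
Define
$$Z=V(0)+\frac{\Delta_0}2+\sum_{j\ne0}\frac{e^{-\epsilon|j|/4}\Delta_j}{4|j|(|j|+1)} .$$
Then $\mathbb EZ\le\mathbb EV(0)+\phi(t_0)=\mathbb Ef^p$. It remains to show that $V(y)\le e^{c(v)}Z$ for real $v=\epsilon y$. We take $y\ge0$, the other case being symmetric.

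For $y\le\frac14$, apply (6) at center $0$ with $\alpha=\frac12$:
$$V(y)\le\Big(1+\frac{8y^2}3\Big)\Big(V(0)+\frac{\Delta_0}2\Big)\le\Big(1+\frac{32}{27}nv^2\Big)Z\le e^{c(v)}Z.$$
In particular $V(\frac14)\le\frac76\big(V(0)+\frac12\Delta_0\big)$.

For $j/4\le y\le(j+1)/4$ with $j\ge1$, apply (6) successively at the centers $\frac14,\dots,\frac j4$, each time with $\alpha=j$. Every step has $r\le\frac14$, so
$$V(y)\le\Big(1+\frac1{12j}\Big)^j\Big(V(\tfrac14)+j\sum_{i=1}^j\Delta_i\Big)\le\frac76e^{1/12}\cdot4j^2(j+1)\,e^vZ\le11j^3e^vZ .$$
Now $j\le4y=\frac83\sqrt n\,v$ and $11(8/3)^3<36^{3/2}$. Also $v^3e^v\le(e^v-1)^3$. Therefore $V(y)\le\big(36n(e^v-1)^2\big)^{3/2}Z\le e^{c(v)}Z$.

**Choice (c).** We recall Rota's argument. Let $(X_t)$ be the stationary Ornstein–Uhlenbeck process. By reversibility,
$$M_t=T_tf(X_t)=\mathbb E[f(X_0)\mid X_s,\ s\ge t]$$
is a reverse martingale. Moreover $T_{2t}f(X_0)=\mathbb E[M_t\mid X_0]$. The inequalities of Jensen and Doob give
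$$\big\|\sup_tT_tf\big\|_p\le\frac p{p-1}\|f\|_p=(n+1)\|f\|_p .\qquad∎$$

### A.5 Proof of Theorem 4.8

Let $t_i=\frac12\log(1+\lambda_i/s_i)$, and define $t_i^0$ from $\lambda_i^0$ in the same way. The derivative of $\log t_i$ with respect to $\log\lambda_i$ lies in $(0,1)$, so $|\log(t_i/t_i^0)|\le|u_i|$.

Each function $c$ in Lemma 4.7 is non-decreasing in $|v|$. By Lemma 4.3, $\sum_ic(u_i)$ is a cost at exponent $1+1/n$. We apply Theorem 4.4 with the following weights.

**For $\Pi_b$**, use choice (b) and $w_n=1/(n(n+1))$ on the positive integers.

**For $\Pi_a$**, use choice (a) and the same weights. Put $U=\|u\|_2$ and take
$$n=\max\big\{1,\ \big\lceil\min(2\sqrt{\mathrm{KL}}/U,\ \mathrm{KL})\big\rceil\big\},$$
reading the quotient as $\infty$ when $U=0$. Then
$$\frac{\mathrm{KL}}n\le\frac{U\sqrt{\mathrm{KL}}}2+1,\qquad\frac{nU^2}4\le\frac{U\sqrt{\mathrm{KL}}}2+\frac{U^2}4,\qquad\log\frac1{w_n}\le2\log(\mathrm{KL}+2).$$

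**For $\Pi_c$**, use choice (c), and give $n=2^j$ the weight $1/((j+1)(j+2))$ for $j\ge0$. Choose $j$ with $n\le1+\mathrm{KL}/k<2n$. Then
$$\frac{\mathrm{KL}}n\le2k-\frac kn,\qquad kp\log(n+1)\le k\log n+\frac kn+k\log2,\qquad\log\frac1{w_n}\le2\log(j+2).$$

In both cases, adding the three estimates gives the claim. ∎

### A.6 Proof of Corollary 4.11

Let $\ell^b$ be the cross-entropy of the logits $bf_\theta$. The rescaling in Definition 4.6 maps the usual prior to the normalized one and preserves KL divergences. The original loss at a weight vector equals $\ell^\beta$ at the rescaled vector. So it suffices to bound $\ell^\beta$ under normalized priors, with $\beta\ge1$ depending on $\lambda$.

Let $b_j=(1+1/m)^j$ for $j\ge0$. Apply Theorem 4.8 to each $\ell^{b_j}$ with failure probability $\delta/((j+1)(j+2))$. Choose $j$ with $b_j\le\beta<b_{j+1}$. Then $j\le2m\log\beta$, so $B$ increases by at most $2\log(2+2m\log\beta)$.

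Put $\kappa=\beta/b_j$. For an example with label $y$, we have $\ell^b=b\log\|q\|_b$, where $q_{y'}=\exp(f_{\theta,y'}-f_{\theta,y})$. The norm inequalities
$$\|q\|_\beta\le\|q\|_{b_j}\le|\mathcal Y|^{1/b_j-1/\beta}\|q\|_\beta$$
give $\ell^\beta\le\kappa\ell^{b_j}\le\ell^\beta+\log|\mathcal Y|/m$. By the second formula for $\sigma_\gamma$,
$$\sigma_\gamma[\ell^\beta]\le\sigma_{\kappa\gamma}[\ell^{b_j}]+\gamma\log|\mathcal Y| .$$
The posterior mean of the first term on the right is at most $B+\tau(B)$, since Appendix A.2 bounds it at every temperature. Dividing by $\gamma m$ finishes the proof. ∎

### A.7 Proof of Theorem 4.12

**The upper bound in part 1.** Put $y=r\sqrt{D/k}$. If $y\le1$, use $\Pi_a$ and $ky\le k\log(1+y)/\log2$. If $y>1$, use $\Pi_b$ with $n=\lceil D/k\rceil\le2D/k$. Since $(e^r-1)^2\le3r^2$, its first two terms sum to at most
$$k+\tfrac32k\log(1+216y^2)\le14k\log(1+y).$$
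Its last term is at most $2\log(D+2)$.

**A construction for the lower bounds.** Every negative $\Pi$ is attained, by taking $\mathcal Q=\mathcal P_{\lambda^0}$ and $\gamma$ small. So we only need to consider $\Pi\ge0$.

Fix a countable partition $(A_j)$ of the weight space that does not depend on $\mu_0$. Let a data point consist of independent standard Gaussians $z^{(j)}$, and set $\ell(\theta;z)=-z^{(j)}$ on $A_j$.

**Lemma A.2.** *Condition on $\mu_0$. Suppose finitely many cells have admissible parameters $\lambda^{(j)}$ such that $\rho_j=\mathcal P_{\lambda^{(j)}}(A_j)\ge e^{-D}$ and $\sum_j\rho_j\ge e^W$, where $W\le D$. Then, with conditional probability at least $1-1/e$, inequality (3) holds for some $\mathcal Q,\lambda,\gamma$ with $\mathrm{KL}\le D$ and $\Pi=W-\log(5\sqrt{1+2D})$.*

*Proof.* Let $g_j$ be $\sqrt m$ times the sample mean of $z^{(j)}$. These are independent standard Gaussians. Put $y_j=\log(1/\rho_j)+\Pi\in[0,2D]$. Mills' ratio bound gives
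$$\Pr\big(g_j>\sqrt{2y_j}\big)\ge\frac{e^{-y_j}}{\sqrt{2\pi}\,(1+\sqrt{2y_j})}\ge\frac{e^{-y_j}}{5\sqrt{1+2D}}=\rho_je^{-W}.$$
These probabilities sum to at least $1$, so one of the events occurs with probability at least $1-1/e$. For that $j$, take $\mathcal Q=\mathcal P_{\lambda^{(j)}}(\cdot\mid A_j)$ and $\gamma=g_j/\sqrt m$. Then $\mathbb E_{\mathcal Q}\sigma_\gamma=g_j^2/2\ge\mathrm{KL}+\Pi$. ∎

**Part 2.** We may assume $D\ge80k$. Let $J=\lfloor e^{D/k}/20\rfloor$, and let $x_i$ be the first coordinate of $\mu_{0,i}$. Choose $M\ge2$ such that $\max_i|x_i|\le M$ with probability at least $\frac12$, and work on this event.

Partition the first coordinate of each block into intervals of length $\epsilon=1/(JM)$, and use the product partition. In block $i$, number the intervals to the right by $j=1,\dots,J$, starting with the one containing $x_i$.

For interval $j$, choose $\lambda_i$ so that the prior has standard deviation $a=j\epsilon\le1/M$. The prior mean $\sqrt{1-a^2}\,x_i$ is within $a^2M\le a$ of $x_i$. The whole interval is therefore within $2a$ of the mean, and its mass is at least
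$$\frac{\epsilon\,e^{-2}}{a\sqrt{2\pi}}\ge\frac1{20j}.$$
Each of the $J^k$ product cells has mass at least $(20J)^{-k}\ge e^{-D}$. Their masses sum to at least
$$\Big(\frac{\log(J+1)}{20}\Big)^k\ge\Big(\frac{D/k-3}{20}\Big)^k\ge\Big(\frac D{80k}\Big)^k.$$
Lemma A.2 completes part 2.

**The lower bound in part 1.** The losses here depend only on the signs of the weights, which the normalization does not change. Averaged over $\mu_0$, a coordinate with prior parameter $\lambda$ keeps its initial sign with probability
$$q(\lambda)=1-\frac1\pi\arctan\sqrt\lambda .$$
For $\lambda\in[e^{-r},e^r]$ these probabilities fill an interval $[q_-,q_+]$, and
$$q_+-q_-\ge\frac r{2\pi\cosh(1/2)}\ge0.14\,r.$$

Let $F_j(q)=\Pr(\mathrm{Bin}(\nu,q)\ge j)$. For $(j-1)/\nu\le q\le j/\nu$,
$$F_j'(q)=\nu\Pr\big(\mathrm{Bin}(\nu-1,q)=j-1\big)\ge\sqrt\nu/4 .\tag{9}$$
Indeed, $j-1$ is a mode, and Chebyshev's inequality puts mass at least $3/4$ on at most $3\sqrt\nu$ integers.

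In the first two cases below we use a product partition over $N$ disjoint groups of blocks. For a group, let $R$ be the sum, over its cells, of the largest admissible prior mass of the cell. We show that
$$1\le R\le1+r\sqrt\nu,\qquad\mathbb E_{\mu_0}R\ge1+\frac{r\sqrt\nu}{64},\qquad N\log(1+r\sqrt\nu)\ge\frac\Psi5 .\tag{10}$$

*Case 1: $D\ge k$.* Take $N=k$ and $\nu=\lfloor D/k\rfloor$. Each block is a group, partitioned by the signs of $\nu$ of its coordinates. Theorem 4.5(3) gives $R\le1+r\sqrt\nu$.

Let $q_j$ be the point of $[q_-,q_+]$ nearest to $j/\nu$. To a sign pattern agreeing with $\mu_0$ in $j$ places, assign the variance with $q(\lambda)=q_j$. By (9),
$$\mathbb ER\ge\sum_{j=0}^\nu\big(F_j(q_j)-F_{j+1}(q_j)\big)=1+\sum_{j=1}^\nu\big(F_j(q_j)-F_j(q_{j-1})\big)\ge1+\frac{r\sqrt\nu}{32}.$$
The last inequality of (10) follows from $\nu\ge D/(2k)$ and $\Psi\le2.5\,k\log(1+r\sqrt{D/k})$.

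*Case 2: $kr^2\le D<k$.* Take $N=D$, and let $\nu$ be the largest odd integer at most $k/D$. Then $\nu\ge k/(3D)$ and $r^2\nu\le1$. Each group consists of $\nu$ blocks, and is split in two by the majority sign of their first coordinates.

The law of these signs under any admissible prior has KL divergence at most $\nu r^2/2$ from their law under $\lambda^0$. Pinsker's inequality gives $R\le1+r\sqrt\nu$.

To favor a target sign, set $\lambda_i=e^{-r}$ when the initial coordinate has that sign, and $\lambda_i=e^r$ otherwise. Averaged over $\mu_0$, the coordinates take the target sign independently, each with probability $\frac12+\frac12(q_+-q_-)\ge\frac12+\frac r{16}$.

Put $j=(\nu+1)/2$. For $\frac12\le q\le\frac12+\frac r{16}$, inequality (9) gives
$$F_j'(q)=F_j'(\tfrac12)\big(4q(1-q)\big)^{(\nu-1)/2}\ge\sqrt\nu/8.$$
Hence $\mathbb ER\ge2F_j(\frac12+\frac r{16})\ge1+r\sqrt\nu/64$. Finally $N\log(1+r\sqrt\nu)\ge0.4\,r\sqrt{kD}$ and $\Psi\le2r\sqrt{kD}$, which proves (10).

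*Conclusion in Cases 1 and 2.* Consider
$$Z=\frac{\sum_{\text{groups}}\log R}{N\log(1+r\sqrt\nu)}\in[0,1].$$
By (10) and concavity of the logarithm, $\mathbb EZ\ge1/64$. So $Z\ge1/128$ with probability at least $1/128$. On that event, the maximal masses of the product cells sum to $\prod R\ge e^{\Psi/640}$.

There are at most $2^D$ cells. Discarding those of maximal mass below $e^{-D}$ removes at most $(2/e)^D\le\frac12$ from the sum. Lemma A.2 therefore applies with $W=\Psi/640-\log2$, which is at most $D$ because $\Psi\le2D$. The overall probability is at least $(1-1/e)/128>1/250$.

*Case 3: $D<kr^2$.* Here $\Psi\le2kr^2$. Let $z\sim\mathcal N(0,I_k)$ and
$$\ell(\theta;z)=-k^{-1/2}\sum_iz^{(i)}\operatorname{sign}(\theta_{i,1}).$$
Let $g_i$ be $\sqrt m$ times the sample mean of $z^{(i)}$, and let $x_i$ be the first coordinate of $\mu_{0,i}$. Choose $\lambda_i=e^{-r}$ if $g_ix_i>0$, and $\lambda_i=e^r$ otherwise. Take $\mathcal Q=\mathcal P_\lambda$, so that $\mathrm{KL}=0$.

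The variables $Y_i=g_i\,\mathbb E_{\mathcal Q}\operatorname{sign}(\theta_{i,1})$ are i.i.d., with variance at most $1$ and mean $\sqrt{2/\pi}\,(q_+-q_-)\ge r/10$. The population loss of $\mathcal Q$ exceeds its empirical loss by $G=(km)^{-1/2}\sum_iY_i$. By Chebyshev's inequality, with probability at least $\frac12$,
$$\sqrt m\,G\ge\frac{r\sqrt k}{10}-\sqrt2 .$$
If the claimed $\Pi$ is non-negative, then $kr^2\ge400$ and the right side is positive. Choosing $\gamma=G$ gives
$$\mathbb E_{\mathcal Q}\sigma_\gamma=\frac{mG^2}2\ge\frac{kr^2}{400}-1\ge\frac\Psi{800}-1,$$
which implies (3). ∎
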